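# High-dimensional Level Set Estimation with Trust Regions: Optimal Global Accuracy from Local Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set estimation (LSE) asks where an unknown function lies above a threshold. Ngo et al. (2026) bounded the error of their trust-region method TRLSE by $\beta\kappa_g^{-1}\sqrt{C_1\gamma_N/N}$. This bound counts only the $N$ global evaluations, assumes an optimizer with global approximation ratio $\kappa_g$, holds only for certain $N$, and excludes the trust regions. We remove all four restrictions for radial kernels on the $d$-dimensional cube and subexponential budgets $n$, using random search as the optimizer. For Matérn-$\nu$ priors with lengthscales of order $\sqrt d$, the error is $O((\log d/\log n)^{\nu/2})$ everywhere, with a constant independent of $d$. In this regime, this proves the total-budget bound conjectured by Ngo et al. up to a constant, and a lower bound for all adaptive algorithms matches it. For polynomial budgets we also find the exact optimal accuracy and attain it by changing a vanishing fraction of the evaluations.

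## 1 Introduction

A threshold $h$ splits the domain of a black-box function $f$ into the sets $\{f\ge h\}$ and $\{f<h\}$. Active LSE tries to recover this split from few noisy evaluations. It usually fits a Gaussian process (GP) and evaluates the maximizer of an acquisition function (AF).

In high dimensions this maximization is itself an obstacle. TRLSE (Ngo et al., 2026) therefore takes $T$ *local* samples inside trust regions (TRs). It takes *global* samples, $N$ in total, only when it starts a region. Theorem 4.3 of that paper states that a point outside the TRs is classified $\epsilon$-accurately with probability at least $\Phi(\beta)$, where

$$
\epsilon\le\frac{\beta}{\kappa_g}\sqrt{\frac{C_1\gamma_N}{N}},\qquad C_1=\frac{2}{\log(1+\sigma^{-2})},\tag{1}
$$

and $\gamma_N$ is the maximum information gain. Every global sample must attain a fraction $\kappa_g$ of the maximum of a nonconvex AF. The latest acquisition value must also be at most the running average. The authors conjecture that $N+T$ can replace $N$.

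A TR may occupy only a $2^{-d}$ fraction of the space, so it is not clear why its samples should help elsewhere. We show that in high dimensions they do, even when $f$ is nowhere differentiable. The reason is a continuation principle. A function of unit norm in the kernel's reproducing kernel Hilbert space (RKHS) that is very small on a $1/\mathrm{poly}(d)$ fraction of one TR is small on the whole cube.

This paper makes three contributions:

1. We give a guarantee for TRLSE that counts all $N+T$ evaluations and covers every point. It needs neither $\kappa_g$ nor a condition on acquisition values (Theorem 4.3).
2. We prove a lower bound for all algorithms (Theorem 4.4). For Matérn priors the two bounds match and give the conjectured rate (Corollary 4.5). Without any restriction on the kernel or the dimension, that rate can fail (Proposition 4.1).
3. For budgets $d^\alpha$ with non-integer $\alpha$, we determine the optimal accuracy including its constant and attain it in polynomial time (Theorem 4.6). It is strictly below the conjectured bound, even with $\kappa_g=1$.

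## 2 Related Works

**Level Set Estimation.** The Straddle heuristic is due to Bryan et al. (2005). Guarantees based on the information gain of Srinivas et al. (2010) were proved on finite sets by Gotovos et al. (2013), and on continuous domains by Ngo et al. (2023) and Inatsu et al. (2024). Mason et al. (2022) obtained instance-dependent bounds on finite sets. On a cube, these results require global maximization or an exponentially large grid. The partitioning method of Shekhar and Javidi (2019) avoids both, but its error is $n^{-O(1/d)}$ when the boundary is a hypersurface. To our knowledge, no earlier polynomial-time method certifies vanishing error at every point with $e^{o(d)}$ evaluations under these priors.

**High-dimensional Kernel Methods.** Hvarfner et al. (2024) advocate lengthscales of order $\sqrt d$, and TRLSE adopts them. The sharp order of $\gamma_n$ (Janz et al., 2026) and variance bounds through fill distance (Kim et al., 2026) concern fixed $d$. As $d\to\infty$, kernel regression on i.i.d. data learns one polynomial degree at a time (Ghorbani et al., 2021). That result averages the error over the training distribution. Theorem 4.6 finds a similar staircase for the worst point of the solid cube and shows that adaptive sampling cannot improve it.

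**Continuation from Small Sets.** Lévy (1965) observed that Brownian motion indexed by a Hilbert space is determined by its values on any ball. Our continuation principle is a quantitative, finite-dimensional relative of this fact. Its proof adapts Kane's (2011) comparison of a polynomial with its derivatives, the Maurey–Pisier rotation argument (Pisier, 1986), and Barvinok's (2016) truncated-logarithm change of variable. Kannan et al. (2018) showed that randomness in the available actions can replace exploration in linear bandits.

## 3 Methodology

### 3.1 Problem Definition

Let $\mathcal X=[-1,1]^d$ and $f\sim\mathcal{GP}(0,k)$. Evaluations carry independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. After $n$ evaluations, $\mu_n$ and $\sigma_n$ denote the posterior mean and standard deviation. The Straddle AF is $a_n(x)=\beta\sigma_n(x)-|\mu_n(x)-h|$, with $\beta>0$.

Given lengthscales $\ell_j$, put $A^2=\sum_j\ell_j^{-2}$ and $w_j=\ell_j^{-2}/A^2$. Let $\langle x,x'\rangle_w=\sum_jw_jx_jx_j'$, with norm $|\cdot|_w$. We consider the kernels

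$$
k(x,x')=\mathbb E_\tau\exp\big(-\tau|x-x'|_w^2/2\big),\tag{2}
$$

where $\tau\ge0$ is any random variable. They include all three kernels tested by Ngo et al. (2026). The squared exponential has $\tau=A^2$, the rational quadratic has a gamma-distributed $\tau$, and the Matérn-$\nu$ kernel has $\tau=\nu A^2/G$ with $G\sim\mathrm{Gamma}(\nu,1)$.

Two quantities govern the results:

- The effective dimension is $d_e=1/\max_jw_j\le d$. It is of order $d$ when the lengthscales are comparable.
- The degree tail is $\Psi(p)=\mathbb E_\tau\Pr(\mathrm{Poi}(\tau)\ge p)$, for integers $p\ge0$. It is the variance at a vertex carried by the terms $m\ge p$ of

$$
k(x,x')=\sum_{m\ge0}\mathbb E_\tau\Big[e^{-\tau(|x|_w^2+|x'|_w^2)/2}\,\frac{(\tau\langle x,x'\rangle_w)^m}{m!}\Big].\tag{3}
$$

### 3.2 Trust-region Level Set Estimation with Random Search

TRLSE starts $R$ boxes of volume $V_{init}$ at uniformly sampled points. Each box has a local GP, fitted to the data in the concentric box with doubled sides. An iteration has three steps:

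1. Each center moves to the point of its TR whose local mean is nearest $h$. The volume is multiplied by $S(\mathcal P)$ and capped at $V_{max}$, and the sides are kept proportional to the local lengthscales. Here $\mathcal P=\Phi(\beta|\bar l+\bar u-2h|/(\bar u-\bar l))$, the interval $[\bar l,\bar u]$ is spanned by the local confidence bounds over the TR, and $S$ is decreasing with $S(1/2)>1$.
2. Each TR of volume below $V_{init}/2$ is replaced. Its new center is chosen outside the TRs by the global AF and is evaluated.
3. One point chosen inside the TRs by the local AF is evaluated.

The total budget is $n=N+T$. The algorithm leaves its optimizer open, and we take the best of finitely many random candidates.

**Definition 3.1.** An *$\eta$-box* is an axis-parallel box in $\mathcal X$ whose sides are at least $\eta$ times those of $\mathcal X$. An algorithm is an *$(\eta,M)$-random search* if, for each evaluation, it does the following:

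- it chooses at most $M$ $\eta$-boxes based on the past, with repetitions allowed;
- it draws a fresh uniform candidate from each;
- it evaluates one of the candidates, selected by any rule.

TRLSE has this form when global candidates are drawn from $\mathcal X$ and local candidates from the TRs intersected with $\mathcal X$. For example, take the recommended relative volume $V_{init}=2^{-d}$, and suppose that each local lengthscale is at least $1/\Lambda$ times their geometric mean. Then $\eta=1/(8\Lambda)$ works.

We label $x$ as superlevel when $\mu_n(x)\ge h$. This is TRLSE's rule outside the TRs, and we use it inside them as well.

## 4 Theoretical Analysis

The proofs are in Appendix A.

### 4.1 Trust Region Re-initialization Can Stop

Bound (1) improves only when regions are replaced, and this need never happen.

**Proposition 4.1.** *For any $R$ and $V_{init}\le V_{max}$, there are a compact domain in $\mathbb R$, a threshold and a kernel with $\gamma_n=O(\log n)$ for which TRLSE never replaces a region. At every $n$, the maximum of $a_n$ outside the TRs equals $\beta$.*

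A total-budget guarantee must therefore use some property of the prior. Ngo et al. state their conjecture at moments when the latest sample is global. In this example no such moment occurs after initialization.

### 4.2 Guarantee for Classification Accuracy

#### 4.2.1 Accuracy Definition

**Definition 4.2.** A superlevel label at $x$ is *$\epsilon$-accurate* if $f(x)\ge h-\epsilon$. A sublevel label is $\epsilon$-accurate if $f(x)\le h+\epsilon$. The *certified accuracy* is $\epsilon_n=\max\{0,\max_{x\in\mathcal X}a_n(x)\}$.

Our label at $x$ is $\epsilon$-accurate with posterior probability $\Phi((|\mu_n(x)-h|+\epsilon)/\sigma_n(x))$, and the opposite label does no better. Thus $\epsilon_n$ is the smallest $\epsilon$ for which each point can be labeled $\epsilon$-accurately with posterior probability at least $\Phi(\beta)$. The proof of (1) bounds the same quantity, with the maximum restricted to the complement of the TRs.

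#### 4.2.2 Accuracy Guarantee for TRLSE

**Theorem 4.3 (Global accuracy from the total budget).** *Fix $\eta,\zeta\in(0,1)$ and $\sigma>0$. There is $c=c(\eta,\zeta,\sigma)>0$ such that the following holds for every $d\ge2$ and every kernel (2). Let $M\le d^{1/\zeta}$ and $\log n\le d^{-\zeta}d_e$. After $n$ evaluations of any $(\eta,M)$-random search, with probability at least $1-n^{-1/2}$,*

$$
\epsilon_n\le\beta\max_{x\in\mathcal X}\sigma_n(x)\le\beta\left(6\sqrt{\Psi\Big(\Big\lfloor\frac{c\log n}{\log d}\Big\rfloor\Big)}+n^{-c}\right).\tag{4}
$$

The theorem holds even if every sample is taken in a single TR of relative volume $\eta^d$.

**Proof sketch.** The value $\sigma_n(x)$ is the largest $|g(x)|$ among RKHS functions that have bounded norm and are small on the data. A martingale estimate shows that each such $g$ is small on a fraction $1/(2M)$ of some $\eta$-box. We continue $g$ along random ellipses to show that it is small in mean square on that box. We then recover $g(x)$ anywhere in the cube from its low-degree Legendre coefficients on the box. The recovery uses a complex domain on which each coordinate's feature vector has norm at most one, so no constant is raised to the power $d$.

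#### 4.2.3 Practical Considerations

Selecting an evaluation takes at most $M$ AF evaluations. The theorem does not depend on how centers and confidence ranges are computed, so finite search suffices there too. The whole procedure then uses $\mathrm{poly}(d,n)$ kernel and arithmetic operations. The models used for sampling may be fitted or misspecified, since only the final posterior needs the true kernel. Further evaluations, such as gradient-refined ones, may be interleaved freely if they are not counted in $n$.

Our proof gives a very small $c$, so (4) describes scaling and is not a numerical prediction. Some limit on the budget is also necessary. For a Matérn prior in fixed dimension, a smooth bump in (5) below shows that samples confined to a box leave the variance at an outside point bounded away from zero.

### 4.3 The Conjectured Bound and Optimal Accuracy

For $d\ge3$, $d_e>1$ and an integer $1\le p\le d_e$, define

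$$
v_{n,p}=\frac{(1-p/d_e)\,\Psi(p)}{1+\sigma^{-2}n\big(2\log(4nd^2)/(d_e-1)\big)^p}.
$$

**Theorem 4.4 (Lower bound).** *Let $v=v_{n,p}$ and $\epsilon=\beta\sqrt v$.*

*(a) Every data set of size at most $n$ leaves posterior variance at least $v$ somewhere. For $1\le N\le n$,*
$$
\frac{C_1\gamma_N}{N}\ge\frac{\log(1+v/\sigma^2)}{\log(1+1/\sigma^2)}\ge v .
$$

*(b) For every data set of size $n$, either $\epsilon_n\ge\epsilon$, or one label is given to more than a fraction $1-1/d$ of the vertices of $\mathcal X$.*

*(c) Let $\chi(\epsilon)$ be the prior probability that $f$ exceeds $h+\epsilon$ at one of two independent uniform vertices and is below $h-\epsilon$ at the other. Every adaptive algorithm satisfies*
$$
\Pr(\epsilon_n\ge\epsilon)\ge\chi(\epsilon)-2\Phi(-\beta)-1/d .
$$

The exception in (b) is needed. If $|h|\ge\beta$, a constant label is certified before any evaluation.

**Corollary 4.5 (Matérn priors).** *Let $k$ be Matérn-$\nu$, with any $\nu>0$ and $A\ge A_0>0$. In the setting of Theorem 4.3, let $n\ge d\ge d_0$, and put*
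$$
\epsilon^*=\min\Big\{1,\frac{A^2\log d}{\log n}\Big\}^{\nu/2}.
$$
*With probability at least $1-n^{-1/2}$, TRLSE with random search satisfies*
$$
\epsilon_n\le C\beta\epsilon^*\le C'\beta\sqrt{\frac{C_1\gamma_{N+T}}{N+T}} .
$$
*Moreover, $\sqrt{v_{n,p}}\ge\epsilon^*/C$ for some $p$. The constants $C,C',d_0$ depend only on $\nu,A_0,\eta,\zeta,\sigma$.*

For comparable lengthscales, this covers all budgets from $d$ to $\exp(d^{b})$, for any fixed $b<1$. For other kernels (2), the upper and lower bounds differ by a constant factor in the argument of $\Psi$, that is, by a power of the budget.

At polynomial budgets a small change closes both gaps. Call $U\varepsilon$ a *scaled vertex*, where $U$ is uniform on $[0,1]$ and $\varepsilon$ is independently uniform on $\{-1,1\}^d$.

**Theorem 4.6 (Exact accuracy).** *Fix $\sigma$, the law of $\tau$, and a non-integer $\alpha>0$, and put $p=\lceil\alpha\rceil$. Let $d\to\infty$ with $d_e=d^{1-o(1)}$ and $n=d^{\alpha+o(1)}$. Suppose that the first $\lceil n/\log d\rceil$ evaluations are independent scaled vertices, and the rest are chosen by TRLSE or any other rule. Then*
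$$
\epsilon_n\le\beta\sqrt{\Psi(p)}+o_{\Pr}(1),\qquad\text{while}\qquad v_{n,p}\to\Psi(p).
$$

Thus $\beta\sqrt{\Psi(p)}$ is optimal in the sense of Theorem 4.4. By part (a) of that theorem, both (1) and its conjectured version are asymptotically at least

$$
\frac{\beta}{\kappa_g}\sqrt{\frac{\log(1+\Psi(p)/\sigma^2)}{\log(1+1/\sigma^2)}} .
$$

For every nonconstant kernel this is strictly larger, and it tends to the trivial value $\beta/\kappa_g$ as $\sigma\to0$.

## 5 Conclusion

In high dimensions, samples from a trust region reduce uncertainty over the whole cube. This gives TRLSE a total-budget guarantee without a global optimization oracle, and the guarantee has optimal order for Matérn priors. Uniform sampling is also a random search, so by this criterion the choice of AF affects only the constant. Our results are narrower than (1) in two respects: they concern radial kernels on a cube, and they require subexponential budgets. Classifying inside the TRs by the local GPs remains open.

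## A Proofs of the Theoretical Results

We use two elementary facts throughout. With $k_x=k(x,\cdot)$, the posterior variance equals $\langle k_x,(I+\sigma^{-2}\sum_tk_{x_t}\otimes k_{x_t})^{-1}k_x\rangle_k$. Hence

$$
\sigma_n(x)=\sup_{g\in\mathcal G_n}|g(x)|,\qquad \mathcal G_n=\Big\{g:\|g\|_k^2+\sigma^{-2}\sum_{t\le n}g(x_t)^2\le1\Big\}.\tag{5}
$$

Next, for $a\in[0,1]$ and an integer $p\ge1$,

$$
\Pr(\mathrm{Poi}(a\tau)\ge p)\ge a^p\Pr(\mathrm{Poi}(\tau)\ge p),\qquad \Pr(\mathrm{Poi}(\tau)\ge p)\ge\tfrac12\min(1,\tau/p)^p.\tag{6}
$$

The first inequality follows by thinning. It gives the second because $\mathrm{Poi}(p)$ has median $p$.

### A.1 Proof of Proposition 4.1

Take $R+1$ intervals of length $V_{init}/2$, separated by gaps longer than $V_{max}$, and let $h=0$. On the interval with midpoint $m_j$, put $f(x)=4\theta_j(x-m_j)/V_{init}$, with independent standard normal $\theta_j$. The kernel has finite rank, so $\gamma_n=O(\log n)$.

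A TR of length in $[V_{init},V_{max}]$ contains the whole interval holding its center, and its fitting window meets no other interval. On that interval the local mean is odd about $m_j$ and the local standard deviation is even. Hence $\bar l=-\bar u$ and $\mathcal P=1/2$. By induction, no TR shrinks or changes interval. Some interval is therefore never sampled, and $a_n=\beta$ at its endpoints. Everywhere, $a_n\le\beta$. ∎

### A.2 Proof of Theorem 4.3

Constants in this subsection depend only on $\eta,\zeta,\sigma$. Since $\Psi(0)=1$, (4) is trivial when $c\log n<\log d$. Also $\log n\le d$. By taking $c$ small, we may therefore assume that both $d$ and $\log n/\log d$ exceed any given constant.

**Lemma A.1 (From the data to part of a box).** *With probability at least $1-n^{-1/2}$, every $g\in\mathcal G_n$ satisfies $|g|\le n^{-1/10}$ on at least a fraction $1/(2M)$ of some $\eta$-box.*

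*Proof.* Let $\xi_t$ be the law of $x_t$ given everything that precedes the drawing of its candidates. It is dominated by the sum of the uniform laws on the chosen boxes. The sum
$$
\Xi=\sum_{t\le n}\Big(k_{x_t}\otimes k_{x_t}-\int k_x\otimes k_x\,d\xi_t(x)\Big)
$$
has orthogonal increments, each with second moment at most one in Hilbert–Schmidt norm. So $\|\Xi\|\le n^{3/4}$ with probability at least $1-n^{-1/2}$.

On this event, every $g\in\mathcal G_n$ has $\sum_t\int g^2d\xi_t\le\sigma^2+n^{3/4}$. Thus $\int g^2d\xi_t\le2n^{-1/4}$ for some $t$, and Markov's inequality gives $\xi_t(|g|\le n^{-1/10})\ge1/2$. One of the at most $M$ boxes accounts for at least $1/(2M)$ of this. ∎

**Notation.** Put $X=2/\eta$. Let $P_m$ be the Legendre polynomials, orthonormal for the uniform probability on $[-1,1]$. For real $|z|\le X$ they satisfy $|P_m(z)|\le\sqrt{2m+1}\,(2X)^m\le(4X)^m$. Let $U_\rho$ multiply the Legendre component of total degree $m$ by $\rho^m$.

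The kernel $e^{-s(z-z')^2/2}$ has the unit feature vector
$$
\varphi_s(z)=e^{-sz^2/2}\big((\sqrt s\,z)^i/\sqrt{i!}\big)_{i\ge0}\in\ell^2 .
$$
Define $\mathcal A_s:\ell^2\to L^2[-1,1]$ by $\mathcal A_s\theta=\langle\theta,\varphi_s(\cdot)\rangle$. Let $\varphi_{s,m}\in\ell^2$ be the Legendre coefficients of $\varphi_s$. For a fixed real $|z|\le X$ and complex $r=r_1+\mathrm ir_2$, set
$$
F_s(r)=\sum_{m\ge0}r^mP_m(z)\,\varphi_{s,m},\qquad \Omega=\{|r|\le1,\ r_1\ge-\tfrac12,\ 24X^2r_2^2\le1-r_1\}.
$$

**Lemma A.2 (One coordinate).** *There are constants $c_0,s_0,C>0$ such that, for all $\rho\ge1$ and $s\ge0$:*

*(a) $\|\mathcal A_s\|\le e^{-c_0\min(s,1)}$.*

*(b) If $s\rho^4\le s_0$, then $\|U_\rho\mathcal A_s\|\le1$.*

*(c) If $s\rho^2\le s_0$, then $F_s$ is analytic with $\|F_s\|\le e^{Cs\rho^2}$ on $|r|\le\rho$, and $F_s(1)=\varphi_s(z)$.*

*(d) If $s\le s_0$, then $\|F_s\|\le1$ on $\Omega$.*

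*Proof.* (a) Schur's test gives $\|\mathcal A_s\|^2\le\int_0^1e^{-sy^2/2}dy$, which implies the claim.

For the other parts, write $\varphi_s(z)=\sum_is^{i/2}z^i\mathbf c_i$. Since $\|\varphi_1(z)\|=e^{(\operatorname{Im}z)^2}$, Cauchy's estimate gives $\|\mathbf c_i\|\le e$. As $P_m$ is orthogonal to lower powers, $\|\varphi_{s,m}\|\le6s^{m/2}$ for $s\le1/4$.

(b) The operator maps even coordinates to even functions and odd coordinates to odd functions. Its norm is therefore at most the larger of the Hilbert–Schmidt norms of these two blocks. By (a), $\|\varphi_{s,0}\|\le e^{-c_0s}$. So the squared norms of the blocks are at most $e^{-2c_0s}+C\rho^4s^2$ and $C\rho^2s$. Both are at most one when $s_0$ is small.

(c) By absolute convergence, $F_s(r)=\sum_is^{i/2}b_i(r)\mathbf c_i$, where $b_i(r)=\sum_{m\le i}r^mP_m(z)\langle y^i,P_m\rangle$. We have $b_i(1)=z^i$, and $|b_i(r)|\le(8X\rho)^i$ for $|r|\le\rho$. The vectors $\mathbf c_i$ and $\mathbf c_{i'}$ are orthogonal when $i+i'$ is odd, and $\|\mathbf c_0\|=1$. Expanding the square gives $\|F_s(r)\|^2\le1+Cs\rho^2$.

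(d) We have $\|\mathbf c_1\|=1$, $\langle\mathbf c_0,\mathbf c_2\rangle=-1/2$, $b_1=rz$ and $b_2=\frac13+r^2(z^2-\frac13)$. Hence
$$
\|F_s(r)\|^2=1+s\Big[-\frac{1-r_1^2}{3}+\Big(2z^2-\frac13\Big)r_2^2\Big]+s^2H(r).
$$
The remainder $H$ is a power series in $(r,\bar r)$. By the bounds in (c) with $\rho=2$, its first two derivatives are bounded on $|r|\le1$, uniformly in $z$ and in small $s$. It is even in $r_2$, and $H(1)=0$ because $\|F_s(1)\|=1$. Therefore $|H(r)|\le C(1-r_1+r_2^2)$.

On $\Omega$ the bracket is at most $-(1-r_1)/12$. So $\|F_s(r)\|^2\le1-s(1-r_1)(1/12-2Cs)\le1$. ∎

Now fix an $\eta$-box $B$ with half-sides $l_j\in[\eta,1]$. Use affine coordinates $z$ in which $B=[-1,1]^d$, so that $\mathcal X\subset[-X,X]^d$. Write $\|\cdot\|_B$ for the $L^2$ norm under the uniform probability on $B$. Put
$$
s_j=\tau w_jl_j^2\le\tau/d_e,\qquad\phi_\tau(z)=\bigotimes_j\varphi_{s_j}(z_j),\qquad\mathbf A_\tau=\bigotimes_j\mathcal A_{s_j}.
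$$
By (2), every $g$ with $\|g\|_k\le1$ has the form $g=\mathbb E_\tau\langle\theta_\tau,\phi_\tau\rangle$ with $\mathbb E_\tau\|\theta_\tau\|^2\le1$.

We have $\sum_js_j\le\tau$ and $\sum_j\min(s_j,1)\ge\eta^2\min(\tau,d_e)$. Let $\tau_0=C_0\log n$ with $C_0\ge1$ a large constant, so that $\tau_0/d_e\le C_0d^{-\zeta}$. Let $\rho=d^{\zeta/5}$. Operator norms multiply under tensor products, so parts (a) and (b) give

$$
\|\mathbf A_\tau\|\le1/n\ \text{ for }\tau>\tau_0,\qquad\|U_\rho\mathbf A_\tau\|\le1\ \text{ for }\tau\le\tau_0.\tag{7}
$$

**Lemma A.3 (From part of a box to the box).** *There is a constant $c_2\in(0,1)$ with the following property. If $\|g\|_k\le1$ and $|g|\le n^{-1/10}$ on a fraction $1/(2M)$ of $B$, then $\|g\|_B\le n^{-c_2}$.*

*Proof.* Let $Q$ be the Legendre projection of $\mathbb E_\tau[1_{\tau\le\tau_0}\langle\theta_\tau,\phi_\tau\rangle]$ onto total degree at most $d$. Let $Q^{\ge m}$ be its part of degree at least $m$. By (7),
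$$
\|Q^{\ge m}\|_B\le\rho^{-m},\qquad\|g-Q\|_B\le1/n+\rho^{-d}\le2/n .
$$
By Chebyshev's inequality, $|Q|\le2n^{-1/10}$ on a set $E\subset B$ of probability at least $1/(4M)$.

*Step 1: most points control a complex neighborhood.* A real univariate polynomial $q$ of degree at most $d$ has $|q'|>\lambda|q|$ only within distance $d/\lambda$ of a root. This set has probability at most $d^2/\lambda$ in $[-1,1]$.

Suppose that a vector polynomial has $\|\mathbf q'\|>\lambda\|\mathbf q\|$ at some point. Its inner product $q$ with a standard Gaussian vector then has $|q'|>(\lambda/8)|q|$ there with probability at least $1/2$. By Fubini's theorem, such points have probability at most $16d^2/\lambda$.

Apply this to each derivative tensor $\nabla^iQ$, $0\le i<d$, along each coordinate, with $\lambda=256d^4M$. Outside a set of probability $1/(16M)$, we get $\|\nabla^iQ(z)\|\le(\sqrt d\lambda)^i|Q(z)|$ for all $i$, in Frobenius norm. At such $z$, Taylor's formula gives

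$$
|Q(z+y)|\le|Q(z)|\exp(\sqrt d\,\lambda\|y\|_2)\qquad(y\in\mathbb C^d).\tag{8}
$$

*Step 2: random ellipses.* Take independent uniform points $\mathbf u,\mathbf u'$ on the sphere $S^2$, and rotate $\mathbf u$ by an angle $\vartheta$ about the axis $\mathbf u+\mathbf u'$. The construction commutes with rotations, so the rotated point is uniform on $S^2$. Its first coordinate is therefore uniform on $[-1,1]$. Doing this independently in each of the $d$ coordinates gives a curve
$$
z(\vartheta)=\frac{z+z'}2+\frac{z-z'}2\cos\vartheta+z''\sin\vartheta,\qquad\|z''\|_\infty\le1 .
$$
Each $z(\vartheta)$ is uniform on $B$, and $z(0)=z$ and $z(\pi)=z'$ are independent.

Write $Q(z(\vartheta))=\sum_{|m|\le d}\hat q_me^{\mathrm im\vartheta}$. Only $Q^{\ge|m|}$ contributes to $\hat q_m$, so $\mathbb E|\hat q_m|^2\le\rho^{-2|m|}$. By Minkowski's inequality, $Y=\sum_m(\rho/2)^{|m|}|\hat q_m|$ has $\mathbb EY^2\le9$. Hence $\mathbb E[Y^2\mid z]\le144M$ outside a set of probability $1/(16M)$. Fix $z\in E$ outside both exceptional sets.

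*Step 3: continuation along the ellipse.* Let $q=\sum_m\hat q_mT_{|m|}$, where $T_m$ are the Chebyshev polynomials. Then $q(\cos\vartheta)$ is the average of $Q(z(\vartheta))$ and $Q(z(-\vartheta))$. In particular, $q(-1)=Q(z')$.

For complex $|y|\le\rho/6$ we have $|T_m(y)|\le(\rho/2)^m$. So $|q|\le Y$ on the disc $|y-1|\le\rho/7$.

For complex $|\vartheta|\le\delta:=1/(2d\lambda)$ we have $\|z(\vartheta)-z\|_2\le2\sqrt d\,\delta$. Every $y$ with $|y-1|\le\delta^2/4$ is the cosine of such a $\vartheta$. By (8), $|q|\le6n^{-1/10}$ on this small disc.

Hadamard's three-circles theorem, centered at $1$, now gives
$$
|Q(z')|\le(6n^{-1/10})^aY^{1-a},\qquad a=\frac{\log(\rho/14)}{\log(4\rho/(7\delta^2))}.
$$
Since $\rho=d^{\zeta/5}$ and $1/\delta\le512d^{5+1/\zeta}$, the exponent $a$ is bounded below by a positive constant. Given $z$, the point $z'$ is uniform on $B$. Taking conditional second moments yields $\|Q\|_B\le12\sqrt M(6n^{-1/10})^a$. The lemma follows because $\log n/\log d$ is large. ∎

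**Lemma A.4 (From the box to the cube).** *There is a constant $C_2\ge1$ such that, for every integer $p\ge1$ with $d^{C_2p}\le n$ and every $g$ with $\|g\|_k\le1$,*
$$
\max_{\mathcal X}|g|\le6\sqrt{\Psi(p)}+d^{C_2p}\|g\|_B .
$$

*Proof.* *Step 1: a change of variable.* Let $H_K=\sum_{j=1}^K1/j$ and $\psi(\omega)=H_K^{-1}\sum_{j=1}^K\omega^j/j$. We claim that $\psi$ maps the closed unit disc into $\Omega$ when $K$ is a large constant.

Write $\psi(e^{\mathrm i\vartheta})=r_1+\mathrm ir_2$, with $|\vartheta|\le\pi$. The classical inequalities $\sum_{j\le K}\cos(j\vartheta)/j\ge-1$ and $|\sum_{j\le K}\sin(j\vartheta)/j|\le2$ give
$$
r_1\ge-1/H_K,\qquad H_K|r_2|\le2\min(1,K|\vartheta|).
$$
Also
$$
H_K(1-r_1)\ge\frac1K\sum_{j\le K}(1-\cos j\vartheta)\ge\frac1{15}\min(1,K|\vartheta|)^2 .
$$
For the last inequality, use $1-\cos y\ge2y^2/\pi^2$ when $K|\vartheta|\le\pi$, and $\sum_{j\le K}\cos j\vartheta\le\pi/(2|\vartheta|)$ otherwise. Thus $r_2^2\le60(1-r_1)/H_K$, and the unit circle maps into $\Omega$ for large $K$. Since $\Omega$ is convex, so does the disc.

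*Step 2: the recovery formula.* Fix a point $z$ of $\mathcal X$, and let $J=C_3p$ for a large integer constant $C_3\ge K$. Form the power series
$$
G_\tau(\omega)=\bigotimes_jF_{s_j}(\psi(\omega))=\sum_iG_{\tau,i}\,\omega^i ,
$$
where the $j$-th factor uses $z_j$. Put
$$
V_\tau=\sum_{i<2J}\min(1,2-i/J)\,G_{\tau,i}.
$$
The polynomial $\psi$ has no constant term, and its coefficients are nonnegative with sum one. Hence $V_\tau=\int_BW\phi_\tau$, integrating against the uniform probability, where
$$
W=\sum_{\mathbf m\in\mathbb N^d,\ |\mathbf m|<2J}\lambda_{|\mathbf m|}P_{\mathbf m}(z)P_{\mathbf m}.
$$
Here $P_{\mathbf m}$ are the product Legendre polynomials, and the numbers $\lambda_m\in[0,1]$ do not depend on $\tau$. It follows that $\|W\|_B^2\le(d+1)^{2J}(4X)^{4J}\le d^{4J}$. Set $C_2=2C_3$, so that $\|W\|_B\le d^{C_2p}\le n$. Note that $p\le\log n\le\tau_0$.

*Step 3: the error at each scale.* If $\tau>\tau_0$, then (7) gives $\|V_\tau\|=\|\mathbf A_\tau^*W\|\le1$.

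If $\tau\le\tau_0$, every $s_j$ is at most $s_0$. Lemma A.2(d) and Step 1 give $\|G_\tau\|\le1$ on the unit disc. The vector $V_\tau$ is twice one Fejér mean of $G_\tau$ minus another, evaluated at $\omega=1$. So $\|V_\tau\|\le3$.

If moreover $0<\tau\le p$, put $\varrho=2(p/\tau)^{1/(2K)}$. On $|\omega|\le\varrho$ we have $|\psi(\omega)|\le\varrho^K$, and $s_j\varrho^{2K}\le4^Kp/d_e\le s_0$. Lemma A.2(c) gives $G_\tau(1)=\phi_\tau(z)$ and $\|G_\tau\|\le\exp(C4^Kp)$ on this disc. By Cauchy's estimate,
$$
\|V_\tau-\phi_\tau(z)\|\le\sum_{i>J}\|G_{\tau,i}\|\le2^{-J}(\tau/p)^{J/(2K)}e^{C4^Kp}\le(\tau/p)^{p/2},
$$
once $C_3$ is large enough. At $\tau=0$ the error is zero.

In all cases, $\|V_\tau-\phi_\tau(z)\|^2\le16\min(1,\tau/p)^p$. By (6) and Cauchy–Schwarz,
$$
\Big|g(z)-\int_BWg\Big|=\big|\mathbb E_\tau\langle\theta_\tau,\phi_\tau(z)-V_\tau\rangle\big|\le\sqrt{32\,\Psi(p)} .
$$
Finally, $|\int_BWg|\le d^{C_2p}\|g\|_B$. ∎

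We can now prove the theorem. Take $c\le c_2/(2C_2)$ and $p=\lfloor c\log n/\log d\rfloor\ge1$. On the event of Lemma A.1, Lemmas A.3 and A.4 apply to each $g\in\mathcal G_n$ with its own box. They give
$$
\max_{\mathcal X}|g|\le6\sqrt{\Psi(p)}+n^{-c_2/2}.
$$
Now (5) and $a_n\le\beta\sigma_n$ give (4). ∎

### A.3 Proof of Theorem 4.4

Fix the data. Join two independent uniform vertices $z,z'$ by the path along edges that changes their differing coordinates in order. Each of the $d+1$ hybrid vertices on this path is uniform.

For $|e|_w=1$ we have $\sum_jw_j^2e_j^2\le1/d_e$. Apply Hoeffding's inequality to each hybrid vertex and each direction $e=x_t/|x_t|_w$. By a union bound, with probability at least $1-1/d$ all these pairs satisfy
$$
\langle x,e\rangle_w^2\le2\log(4nd^2)/d_e .
$$
Call the path *good* in this case. By linearity the inequality holds along its edges, where also $|x|_w^2\ge1-1/d_e$. So the squared cosine between any point of a good path and any nonzero data point is at most $b=2\log(4nd^2)/(d_e-1)$.

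Let $k_{\ge p}$ be the sum of the terms $m\ge p$ in (3). For $x$ on a good path, put $g=k_{\ge p}(x,\cdot)$. By (6),
$$
g(x)=\mathbb E_\tau\Pr(\mathrm{Poi}(\tau|x|_w^2)\ge p)\ge(1-p/d_e)\Psi(p).
$$
Both $k_{\ge p}$ and $k-k_{\ge p}$ are positive semidefinite, so $\|g\|_k^2\le g(x)$. Cauchy–Schwarz in $(m,\tau)$ gives $g(x_t)^2\le b^pg(x)$. Now (5) yields
$$
\sigma_n^2(x)\ge\frac{g(x)}{1+\sigma^{-2}nb^p}\ge v
$$
along the whole path.

(a) A good path exists, which proves the first claim. Choosing $N$ points successively, each with variance at least $v$, gives information gain at least $\frac N2\log(1+v/\sigma^2)$. The last inequality follows from concavity of the logarithm and $v\le1$.

(b) Suppose that each label is given to at least a fraction $1/d$ of the vertices. Then $z$ and $z'$ have different labels with probability at least $2(1-1/d)/d>1/d$. Some good path therefore contains a point with $\mu_n=h$, and there $a_n\ge\beta\sqrt v$.

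(c) Draw $z,z'$ independently of the run. If $\epsilon_n<\epsilon$ and the path is good, then $\mu_n\ne h$ on the path, so the two labels agree. The event defining $\chi(\epsilon)$ then makes one of them inaccurate. On $\{\epsilon_n<\epsilon\}$, each label is inaccurate with posterior probability at most $\Phi(-\beta)$. Hence $\chi(\epsilon)\le\Pr(\epsilon_n\ge\epsilon)+1/d+2\Phi(-\beta)$. ∎

### A.4 Proof of Corollary 4.5

The gamma law gives $\Pr(\tau\ge y)\asymp\min(1,A^2/y)^\nu$. By (6) and the Poisson Chernoff bound,
$$
\tfrac12\Pr(\tau\ge p)\le\Psi(p)\le\Pr(\tau\ge p/6)+(e/6)^p .
$$
So $\Psi(p)\asymp\min(1,A^2/p)^\nu$ for $p\ge1$, with constants depending only on $\nu$ and $A_0$. Together with $n^{-c}\le2^{-c\log n/\log d}$, bound (4) gives $\epsilon_n\le C\beta\epsilon^*$.

Next take $p=\lceil2\log n/(\zeta\log d)\rceil$. For large $d$ we have $p\le d_e/2$ and
$$
\frac{2\log(4nd^2)}{d_e-1}\le16d^{-\zeta}\le d^{-\zeta/2}.
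$$
Thus $v_{n,p}\ge\Psi(p)/(2+2\sigma^{-2})\ge(\epsilon^*/C)^2$. Theorem 4.4(a) gives the comparison with $\gamma_{N+T}$. ∎

### A.5 Proof of Theorem 4.6

Since $\alpha<p$, the denominator of $v_{n,p}$ is $1+d^{\alpha-p+o(1)}$. So $v_{n,p}\to\Psi(p)$.

For the upper bound we use Lemma 3.6 of Rudi et al. (2013). It concerns $m$ i.i.d. vectors in the unit ball of a separable Hilbert space, with second-moment operator $\Sigma$ and empirical version $\hat\Sigma$. If $\frac9m\log\frac m\delta\le\lambda\le\|\Sigma\|$, then $\Sigma+\lambda I\preceq2(\hat\Sigma+\lambda I)$ with probability at least $1-\delta$.

Apply it to the vectors $k_{x_t}$ at the $m=\lceil n/\log d\rceil$ scaled vertices, with $\delta=1/m$ and $\lambda=18(\log m)/m$. This is allowed for large $d$, because $\|\Sigma\|\ge\min k\ge\mathbb Ee^{-2\tau}>0$. With probability tending to one, every $g\in\mathcal G_n$ then satisfies
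$$
\mathbb E\,g(U\varepsilon)^2\le2(\sigma^2/m+\lambda)=d^{-\alpha+o(1)}.
$$

Fix $b\in(0,1/3)$, a point $x\in\mathcal X$ and $g\in\mathcal G_n$, and put $y=|x|_w\in[0,1]$. Averaging over an interval of length $b$ gives $u\in[b,1]$ with $|u-y|\le2b$ and $\mathbb E_\varepsilon g(u\varepsilon)^2\le b^{-1}d^{-\alpha+o(1)}$. Define
$$
W(\varepsilon)=\sum_{I\subset[d],\,|I|<p}\ \prod_{j\in I}\frac{x_j\varepsilon_j}{u}.
$$
Then $\mathbb EW^2\le p(d/b^2)^{p-1}$. Since $p-1<\alpha$, Cauchy–Schwarz gives $\mathbb E_\varepsilon[W(\varepsilon)g(u\varepsilon)]\to0$, uniformly in $x$ and $g$.

Use the features $\phi_\tau$ with $s_j=\tau w_j$, and let $V_\tau=\mathbb E_\varepsilon[W(\varepsilon)\phi_\tau(u\varepsilon)]$. As in Lemma A.4,

$$
|g(x)|\le\big(\mathbb E_\tau\|V_\tau-\phi_\tau(x)\|^2\big)^{1/2}+o(1).\tag{9}
$$

The vectors $\varphi_s(u)+\varphi_s(-u)$ and $\varphi_s(u)-\varphi_s(-u)$ are orthogonal. It follows that $\|V_\tau\|^2$ and $\langle V_\tau,\phi_\tau(x)\rangle$ are the sums of the coefficients of $\omega^0,\dots,\omega^{p-1}$ in, respectively,
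$$
\prod_j\Big(\frac{1+e^{-2s_ju^2}}2+\omega\,\frac{x_j^2}{u^2}\,\frac{1-e^{-2s_ju^2}}2\Big)
$$
and
$$
\prod_je^{-s_j(x_j^2+u^2)/2}\Big(\cosh(s_jx_ju)+\omega\,\frac{x_j}{u}\sinh(s_jx_ju)\Big).
$$
The first formula shows that $\|V_\tau\|^2\le b^{-2p}$ for all $\tau$ and $d$.

For fixed $\tau$ we have $\sum_js_j^2\le\tau^2/d_e\to0$. The two products therefore differ by $o(1)$ from $e^{-\tau u^2+\omega\tau y^2}$ and $e^{-\tau(y^2+u^2)/2+\omega\tau y^2}$, uniformly in $x$, $u$ and complex $|\omega|\le1$. Taking coefficients,
$$
\|V_\tau-\phi_\tau(x)\|^2=1-\big(2e^{-\tau(y^2+u^2)/2}-e^{-\tau u^2}\big)\sum_{i<p}\frac{(\tau y^2)^i}{i!}+o(1).
$$
The main term is at most $1+9^p$, because $y\le3u$. For each $\tau$ it is uniformly continuous in $(u,y)\in[0,1]^2$. At $u=y$ it equals $\Pr(\mathrm{Poi}(\tau y^2)\ge p)$, which is at most $\Pr(\mathrm{Poi}(\tau)\ge p)$.

Take the supremum over $x$ and the admissible $u$. Then apply dominated convergence in $\tau$, first as $d\to\infty$ and then as $b\to0$. By (5) and (9), $\max_x\sigma_n(x)\le\sqrt{\Psi(p)}+o_{\Pr}(1)$, and $a_n\le\beta\sigma_n$ completes the proof. ∎
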